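# Memory Capacity of Tree Tensor Network Reservoirs: Sharp Ensemble-Size Thresholds at Large Bond Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree Tensor Network Reservoir Computing (TTN-RC) divides a reservoir of $N$ neurons into $M$ independent random trees of size $n=N/M$. Its memory was observed to improve with $M$, an effect that the existing stability theory does not explain. We determine how many trees a given memory requires. The setting is $n\to\infty$ with $N$ polynomial in $n$, bond dimension at least a sufficiently large power of $N$, independent uniform scalar inputs, and optimal linear readouts of polynomially bounded norm.

With input weights of order one, the input that precedes the latest one by a fixed number $k$ of steps becomes recoverable at $N=n^{k/2}$, up to logarithmic factors. Below this size its $R^2$ score tends to zero. This holds for every deterministic tensor scale during the first $n^{1/6}$ steps from a random initial state, and at all times if the expected contraction rate $C$ is at most $n^{1/2-\delta}$. Above this size the score tends to one at $C=M^{-1/2}$. Shrinking the input weights to order $n^{\gamma-1/2}$ moves the threshold to $N=n^{\gamma k}$, so a single tree can then reach any fixed delay.

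## 1. Introduction

Reservoir computing (RC) processes a time series with a fixed dynamical system and trains only a linear readout. A basic measure of a reservoir is its short-term memory (STM) capacity, which counts the past inputs that such a readout can recover. For independent inputs, this capacity is at most the number of neurons [2, 3]. Random nonlinear networks can fall far short of that bound. Logarithmic memory has been found in binary and spiking networks [4, 5], and mean-field formulae are available for Echo State Networks with sparse readouts [6]. Ballarin, Grigoryeva and Ortega showed that large inputs can destroy memory by saturating the activation function [7].

Tensor networks provide another family of random reservoirs. Following work on Matrix Product States (MPS) [8], Sasaki, Chen and Sogabe introduced TTN-RC and its hierarchical ensemble of $M$ independent trees [1]. They derived an expected contraction rate $C$ and a mean-field theory for large bond dimension. Their experiments show that memory and prediction accuracy improve with $M$ at fixed total size, and they note that their theory does not fully account for this dependence. Memory loss has also been analyzed for scrambling quantum reservoirs [9], and memory has been measured numerically in truncated tensor-network simulations of spin chains [10]. Those are different models. For TTN-RC itself, we know of no published limit on memory beyond the general bound of [2, 3].

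In this work, we prove a lower bound on the ensemble size and show that it is attained. We consider large trees, polynomially large bond dimension, independent uniform scalar inputs, and linear readouts of polynomially bounded norm. The governing quantity is $Q=\sigma_{\rm in}\sqrt n$, where $\sigma_{\rm in}\le1$ is the scale of the input weights. We take $Q$ to be a positive power of $n$. Each additional step of memory then multiplies the required number of neurons by $Q$.

The contributions, all in this setting, are the following.

- **Lower bound on the ensemble size:** if $N$ is smaller than $Q^k$ by a logarithmic factor, a readout can use only the latest $k$ inputs. This holds at every deterministic tensor scale for times up to $Q^{1/3}$, and at all times if $C\le n^{1/2-\delta}$.
- **Matching upper bound:** if $N$ exceeds $Q^k$ by a logarithmic factor and $C=M^{-1/2}$, the unmodified random ensemble approximates every fixed square-integrable function of the $k$ inputs preceding the latest one.
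- **Exact capacity:** over a fixed, sufficiently long range of delays, the best total STM capacity is asymptotically $\lceil\log N/\log Q\rceil$, away from the jumps of this expression.

The resulting staircase resembles the one for random-feature regression in high dimension [11], with delay in place of polynomial degree. The role of $\sigma_{\rm in}$ parallels that of the bandwidth of a quantum kernel [12].

Section 2 defines the model and the performance measure. Section 3 states the results, Section 4 discusses their consequences and limits, and Section 5 concludes. The Appendices contain the proofs.

## 2. Methods

### 2.1. Tree Tensor Network Reservoir Computing

We use the model of [1], writing $N=N_x$ and $n=\tilde N_x$, where $n$ is a power of two. Each tree has a state in $[0,1]^n$ and evolves by

$$x(t+1)=f\big(g(x(t))+w\,u(t)\big),\qquad g(x)=\Psi\Phi(x),\qquad \Phi(x)=\bigotimes_{i=1}^n\begin{pmatrix}\cos\frac\pi2x_i\\ \sin\frac\pi2x_i\end{pmatrix}.\tag{1}$$

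The sigmoid $f(z)=1/(1+e^{-z})$ acts componentwise. The $n\times2^n$ matrix $\Psi$ is the contraction of a balanced binary tree of three-leg tensors with internal bond dimension $\chi$. A tensor whose incoming legs have dimensions $d_\alpha,d_\beta$ has independent $\mathcal N(0,\sigma_T^2/(d_\alpha d_\beta))$ entries.

The input weights $w_i$ are independent and uniform on $[-\sigma_{\rm in},\sigma_{\rm in}]$. We fix $\gamma\in(0,1/2]$ and set

$$\sigma_{\rm in}=n^{\gamma-1/2},\qquad Q=\sigma_{\rm in}\sqrt n=n^\gamma .$$

The memory experiments of [1] use $\sigma_{\rm in}=1$, which is the case $\gamma=1/2$.

The $M$ trees have independent tensors and weights and receive the same input. The readout sees their concatenated state, which we also denote by $x(t)$.

### 2.2. Performance measure and asymptotic regime

The inputs $u(t)$, $t\in\mathbb Z$, are independent and uniform on a fixed interval $U\subseteq[-1,1]$. The initial state $x(0)$ is uniform on $[0,1]^N$ and independent of everything else. At an observation time $t\ge1$ we abbreviate

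$$u_j=u(t-1-j),$$

so $u_0$ is the latest input that has entered $x(t)$. We write $\mathbb E$ for the average over inputs and initial state, and $\langle\cdot\rangle$ for the average over tensors.

A *target* is a fixed, nonconstant, square-integrable function $d(u_0,u_1,\dots)$. For a fixed exponent $a\ge1$, its score is

$$R^2(d)=1-\min_{\|v\|\le n^a,\ v_0\in\mathbb R}\frac{\mathbb E\,(d-v\cdot x(t)-v_0)^2}{\operatorname{Var}d}.\tag{2}$$

The readout may depend on the reservoir realization in any way. The total STM capacity is $C^{\rm tot}_{\rm STM}=\sum_{j=0}^{\tau_{\max}-1}R^2(u_j)$.

**Standing assumptions.** We let $n\to\infty$ with

$$N\le n^{O(1)},\qquad N^B\le\chi\le\infty,\tag{3}$$

where $B$ is a sufficiently large constant depending only on $a$. The parameters $M,\chi,\sigma_T,t$ may depend on $n$, but not on the realization. Limits of scores are in probability over tensors and input weights.

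### 2.3. Theoretical analyses

Collecting the scale factors of the tensors gives

$$g=\lambda G,\qquad G(x)=AZ\Phi(x),\qquad \lambda^2=\sigma_T^{2(n-1)}2^{-n}.$$

Here $A$ is the root tensor, normalized to have $\mathcal N(0,1)$ entries, and $Z$ is the contraction of the other tensors, normalized to have $\mathcal N(0,1/\chi)$ entries. By $\chi=\infty$ we mean that $Z$ is the identity, so that $\Psi$ has independent Gaussian entries. This is the limit underlying the mean-field theory of [1]. We put

$$r=\lambda\sqrt n,\qquad \bar r=r\log n .$$

The expected contraction rate of [1] is $C=\frac\pi8\,r\sqrt n$.

For $\chi=\infty$, the coordinates of $G$ are independent Gaussian fields with covariance

$$K(x,x')=\prod_{i=1}^n\cos\tfrac\pi2(x_i-x_i').$$

The inequalities $1-\theta^2/2\le\cos\theta\le e^{-\theta^2/2}$ for $|\theta|\le\pi/2$ give, on the unit cube,

$$0\le K(x,x')\le e^{-\|x-x'\|^2},\qquad \min(1,\|x-x'\|^2)\le2-2K(x,x')\le4\|x-x'\|^2.\tag{4}$$

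The following picture motivates the results. For moderate $r$, the state stays near the curve

$$y(u)=f(wu),$$

whose length is of order $Q$. By (4), $G$ decorrelates over distances of order one. Each new input therefore selects one of about $Q$ nearly independent random maps to carry the existing memory forward. A linear readout of $u_k$ must work for all $Q^k$ combinations of selections, and it has only $N$ coefficients.

## 3. Results

In both theorems, $k\ge1$ is fixed and $\kappa$ is a sufficiently large constant depending only on $k$.

### 3.1. Lower bound on the ensemble size

**Theorem 1.** *Assume (3) and $N\le Q^k/\log^\kappa n$. Suppose that either*

1. *$t\le Q^{1/3}$, with $\sigma_T>0$ arbitrary, or*
2. *$C\le n^{1/2-\delta}$ for a fixed $\delta>0$, with $t$ arbitrary.*

*Then every target satisfies*

$$R^2(d)\le\frac{\operatorname{Var}\mathbb E[d\mid u_0,\dots,u_{k-1}]}{\operatorname{Var}d}+o(1).$$

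*In particular, $R^2(u_j)\to0$ for every fixed $j\ge k$.*

The second case contains the entire expected-contraction regime $C<1$ of [1]. The proof is in Appendix B.

### 3.2. Attainment of the bound

**Theorem 2.** *Fix $b>0$ and $a>k(b+1)$. Assume (3), $t>k$, and*

$$N\ge Q^k\log^\kappa n,\qquad n^{-b}\le C\le M^{-1/2}.$$

*Then $R^2(d)\to1$ for $d=u_0$ and for every target that depends only on $u_1,\dots,u_k$. If $\gamma=1/2$, the same holds for every target that depends only on $|u_0|,u_1,\dots,u_k$.*

These values of $C$ correspond to $\sigma_T=\sqrt2\,(1-\Theta(\log n/n))$. The proof is in Appendix C.

### 3.3. Memory capacity

**Corollary 3.** *Assume (3) and $\log N/\log Q\to H$, where $H$ is not an integer. Fix $\tau_{\max}\ge\lceil H\rceil$ and let $t\ge\tau_{\max}$. In either case of Theorem 1,*

$$C^{\rm tot}_{\rm STM}\le\lceil H\rceil+o(1).$$

*If $C=M^{-1/2}$ and $a$ is sufficiently large, then $C^{\rm tot}_{\rm STM}\to\lceil H\rceil$.*

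*Proof.* Apply Theorem 1 with $k=\lceil H\rceil$ and Theorem 2 with $k=\lfloor H\rfloor$. ∎

## 4. Discussion

### 4.1. Number of trees

For $\sigma_{\rm in}=1$ and $k\ge3$, the threshold $N=n^{k/2}$ reads

$$M=N^{1-2/k},$$

up to logarithmic factors. In the regimes of Theorem 1, a single large tree cannot recall $u(t-4)$, and its capacity is at most $3+o(1)$. Splitting the same neurons into more trees raises the capacity because it shortens the curve $y(u)$ in each tree. This is the direction of the trend reported in [1]. The indicators $C$, $\rho$ and $q_x$ of [1] are functions of $n$ and $\sigma_T$ alone, so they do not detect this transition.

As an example, take the product term $d=u(t-1)u(t-10)$ of the NARMA10 recursion, with $U=[0,1/2]$ and $\sigma_{\rm in}=1$. Here $k=9$, and the variance ratio in Theorem 1 equals $3/7$. The best normalized mean squared error for this term drops from at least $4/7-o(1)$ to $o(1)$ as $M$ crosses $N^{7/9}$, up to logarithmic factors.

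### 4.2. Input scale and topology

The limitation can be removed without ensembling. For any fixed $k\ge2$, choose $\gamma<1/k$, $M=1$ and $C=1/2$. By Theorem 2, one tree then recalls all of $u_0,\dots,u_k$. The loss of memory at $\sigma_{\rm in}=1$ differs from the saturation effect of [7], since it already occurs when all activation potentials are bounded.

The shape of the tree enters the proofs only through Lemma A.1, which holds for every binary tree. With the normalization of Section 2.1, both theorems therefore also hold for the chain topology of an MPS.

### 4.3. Limitations

The results are asymptotic and require large bond dimension. They do not give numerical predictions for the values $N=256$, $\chi=64$ used in [1].

When $C$ is of order $\sqrt n$ or larger, Theorem 1 covers only times up to $Q^{1/3}$. We have not proved a stationary version there.

Finally, (2) is a population score. Theorem 2 produces readouts whose norm grows polynomially, so it does not describe ridge regression with a fixed penalty on a fixed amount of data.

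## 5. Conclusion

For large trees at polynomially large bond dimension, and within the time ranges of Theorem 1, recalling $u_k$ by a linear readout of polynomial norm costs $(\sigma_{\rm in}\sqrt n)^k$ neurons, up to logarithmic factors. The cost is attained inside the expected-contraction regime, and no deterministic choice of $\sigma_T$ lowers it. It can be lowered by using smaller trees or smaller input weights. The corresponding law at fixed bond dimension remains open.

## Appendix A. Preliminary estimates

Throughout, $n$ is large and $c>0$ denotes a constant that may change from line to line. The notation $\tilde O$ hides a power of $\log n$ whose exponent depends only on $k$. We use standard Gaussian concentration, singular-value and net bounds [13], and the Gaussian Poincaré inequality [14].

With probability $1-o(1)$, every tree has $Q/2\le\|w\|\le Q$. We condition on such weights. Then

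$$\|y'(u)\|\asymp Q,\qquad\|y(u)-y(u')\|\asymp Q|u-u'|\qquad(u,u'\in[-2,2]).\tag{A.1}$$

Given $Z$, the coordinates of $G$ are independent Gaussian fields with covariance $K_\chi(x,x')=Z\Phi(x)\cdot Z\Phi(x')$.

**Lemma A.1.** *Let $n^4\le\chi\le\infty$. With probability at least $1-e^{-n}$:*

*(i) $|K_\chi-K|\le n^2/\sqrt\chi$ at all pairs of real points;*

*(ii) $\|G(z)\|\le\sqrt n\log n$ for all $z\in\mathbb C^n$ with $\|\operatorname{Im}z\|\le2$.*

*For $\chi=\infty$, the supremum in (ii) exceeds $\sqrt n\log n+h$ with probability at most $e^{-n-ch^2}$, for every $h\ge0$.*

By Cauchy's estimate, the supremum in (ii) also bounds the Lipschitz constant of $G$ on $\mathbb R^n$. Thus (ii) implies that $g$ is bounded by $\bar r$ and is $\bar r$-Lipschitz.

*Proof.* Take a $1/(4n)$-net of the unit sphere of $\mathbb C^2$. A map that is real-linear in each of at most $2n$ such unit vectors has supremum norm at most twice its maximum on the product net. The product net has $e^{O(n\log n)}$ points.

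Fix two unit product vectors. Given the tensors below it, a non-root tensor acts on two complex vectors, whose real and imaginary parts span at most four dimensions. It preserves inner products on that span to accuracy $\varepsilon=O(\sqrt{n\log n/\chi})$. The failure probability can be made small enough for a union bound over the net and the nodes.

Let $E$ be the largest error among the inner products of the two vectors with themselves and each other at a node, and let $E',E''$ be the errors at its children. Then $1+E\le(1+\varepsilon)(1+E')(1+E'')$. The final error is at most $(1+\varepsilon)^n-1\le2n\varepsilon$. Hence $Z$ preserves inner products of all complex unit product vectors to accuracy $4n\varepsilon\le n^2/\sqrt\chi$, which proves (i).

In particular, $Z$ maps these vectors to vectors of norm at most $2$. Gaussian concentration for $A$ on the net bounds $AZ$ by $O(\sqrt{n\log n})$ on all of them, with Gaussian tails beyond that level. Finally, $\|\Phi(z)\|^2=\prod_i\cosh(\pi\operatorname{Im}z_i)\le e^{2\pi^2}$. ∎

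The next lemma handles the dependence between the field and the states at which it is evaluated.

**Lemma A.2.** *An algorithm makes $m$ successive queries to a random field, each chosen using the earlier answers. The field has $n$ independent centered Gaussian coordinates, with covariance kernel either $K_0$ or $K_1$. Let $\mathbf K_0,\mathbf K_1$ be the kernel matrices at the queried points. Suppose that under $K_0$, with probability at least $1-p_0$, we have $\mathbf K_0\succeq\eta^2I$ and all entries of $\mathbf K_1-\mathbf K_0$ have modulus at most $\varepsilon$. Then the two laws of the answers are within total variation distance*

$$p_0+2nm^2\varepsilon/\eta^2 .$$

The index set of the field is arbitrary, so queries may carry labels and answers may include independent Gaussian noise.

*Proof.* Put $\vartheta=m\varepsilon/\eta^2$. We may assume $\vartheta\le1/2$. On the stated event, $(1-\vartheta)\mathbf K_0\preceq\mathbf K_1\preceq(1+\vartheta)\mathbf K_0$.

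The density of an answer sequence $Y$ is the product of its successive conditional Gaussian densities. It therefore equals the $\mathcal N(0,\mathbf K_i\otimes I_n)$ density at $Y$, with $\mathbf K_i$ evaluated at the queries that $Y$ determines. On the stated event the likelihood ratio is at least

$$\exp\big(-\tfrac12nm\vartheta-\vartheta\,Y^\top(\mathbf K_0^{-1}\otimes I_n)Y\big).$$

Under $K_0$, the quadratic form is the sum of the squared standardized innovations, so its mean on this event is at most $nm$. Now use $1-e^{-h}\le h$. ∎

## Appendix B. Proof of Theorem 1

### B.1. Reduction

**Proposition B.1.** *Let $N\le Q^k/\log^\kappa n$ and $t\le Q^{1/3}$. Let $d$ be a fixed bounded function of $u_0,\dots,u_k$ with $\mathbb E[d\mid u_0,\dots,u_{k-1}]=0$. Then*

$$\Big\langle\max\big\{\mathbb E[d\;v\cdot x(t)]:\ \|v\|\le n^a,\ \operatorname{Var}(v\cdot x(t))\le4\big\}\Big\rangle\to0.\tag{B.1}$$

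We first deduce the theorem. Normalize the target to have mean zero and variance one. Its optimal readout $\hat d$ satisfies $\mathbb E\hat d^2\le4$ and $R^2=2\mathbb E[d\hat d]-\mathbb E\hat d^2$. Put $\bar d=\mathbb E[d\mid u_0,\dots,u_{k-1}]$.

The remainder $d-\bar d$ is an $L^2$ limit of finite sums of bounded martingale differences with indices $j\ge k$. The proposition applies to each, with $j$ in place of $k$, because $Q$ is a power of $n$. Hence

$$R^2\le2\mathbb E[\bar d\hat d]-\mathbb E\hat d^2+o(1)\le\mathbb E\bar d^2+o(1).$$

This proves the first case.

In the second case, $\bar r=O(n^{-\delta}\log n)$. If $t>Q^{1/3}$, restart the reservoir from a uniform state at time $t-t_0$, where $t_0$ is a large constant. By Lemma A.1, this changes $x(t)$ by at most $\sqrt N\bar r^{t_0}\le n^{-a-1}$. The score changes by $o(1)$, and the first case applies.

It remains to prove the proposition. We may assume $t>k$, since otherwise $x(t)$ does not depend on $u_k$.

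### B.2. The range $r\ge\log^2n$

Run the same reservoir twice, with independent inputs and initial states, and mark the second run by primes. Then

$$\big\langle\|\mathbb E[d\,x(t)]\|^2\big\rangle=\big\langle\mathbb E[d\,d'\;x(t)\cdot x'(t)]\big\rangle.\tag{B.2}$$

Compare this with a model in which every evaluation of $G$ returns a fresh standard Gaussian vector. In that model the right side vanishes, because $x(t)$ depends on the inputs only through $u_0$.

Given the inputs, the $2t$ query points of a tree in that model are independent and have independent coordinates. Each coordinate is uniform on $[0,1]$ or has the form $f(w_iu+\lambda\zeta)$ with $\zeta$ standard normal. Considering the events $\zeta\ge1$ and $\zeta\le-1$, it differs from any prescribed value by at least $c\min(\lambda,1)$ with probability at least $c$. So, except with probability $e^{-cn}$, all squared distances between query points are at least $c\min(r^2,n)\ge c\log^4n$.

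Apply Lemma A.2 to each tree, given $Z$, with $\eta=1$ and $\varepsilon=e^{-c\log^4n}+n^2/\sqrt\chi$. For large $B$, the two models are within total variation distance $n^{-2a-2}/N$. Thus (B.2) is $O(n^{-2a-2})$, which implies (B.1).

For the rest of this appendix, $r<\log^2n$. In particular $\lambda\le1$.

### B.3. A finite family of test inputs

Put

$$\Delta=\frac{\log^4n}{Q},\qquad L=\lceil\log^{\kappa_1}n\rceil,\qquad q=\lceil(NL)^{1/k}\rceil,$$

where $\kappa_1=\kappa_1(k)$ is chosen below. For $\kappa$ sufficiently large, $(t+(k+1)Lq)\Delta\to0$.

Draw $x(0)$ and $u_0$ from their true laws. Next draw the older inputs $u_{k+1},\dots,u_{t-1}$, and then $(k+1)Lq$ further values. Call the older inputs and these further values *letters*. Each letter is drawn uniformly from the points of $U$ at distance at least $\Delta$ from all earlier letters.

Divide the further letters into $L$ groups. In each group, assign $q$ letters to each position $1,\dots,k-1$, and assign $q$ disjoint pairs of letters to position $k$. A *word* $\omega$ of a group consists of one letter $\alpha_j$ for each position $j<k$ and one pair $(\alpha_k^+,\alpha_k^-)$. Each group has $q^k$ words.

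A word defines two runs, with $u_j=\alpha_j$ for $1\le j<k$ and $u_k=\alpha_k^\pm$. Let $\xi_\omega\in\mathbb R^N$ be the difference of their final states and $d_\omega$ the difference of their targets. Averaging over all words of all groups, define

$$\hat S(v)=\operatorname*{avg}_\omega d_\omega\,v\cdot\xi_\omega,\qquad\hat V(v)=\operatorname*{avg}_\omega\,(v\cdot\xi_\omega)^2 .$$

We will show that, with probability $1-o(1)$ over the tensors and these draws,

$$\hat S(v)\le\frac{\hat V(v)^{1/2}}{\log n}+O(1/n)\qquad\text{for all }\|v\|\le n^a.\tag{B.3}$$

This implies (B.1), as follows. The older inputs and the letters of one word have joint density at most $(1+O(t\Delta))^t(1+o(1))=1+o(1)$ with respect to independent uniform variables. Since this density has mean one, it tends to one in $L^2$. Let $v$ be the maximizer in (B.1), which depends only on the reservoir. Averaging over the draws gives, uniformly in the reservoir,

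$$\mathbb E\hat V(v)\le8+o(1),\qquad\mathbb E\hat S(v)=2\,\mathbb E[d\;v\cdot x(t)]+o(1).$$

We always have $|\hat S|\le2\|d\|_\infty\hat V^{1/2}$. By Cauchy–Schwarz, the event on which (B.3) fails contributes $o(1)$ to $\langle\mathbb E\hat S(v)\rangle$. By (B.3), so does its complement.

### B.4. A model with independent fields

In a run, write $x_j=x(t-j)$ and $Y_j=G(x_j)$, so that

$$x_{j-1}=f(wu_{j-1}+\lambda Y_j).$$

Label the query at $x_j$ by the letter $u_j$, and give the query at $x(0)$ a label of its own. In the *independent model*, each tree answers the queries with a given label using a separate, independent copy of the $\chi=\infty$ field.

We first prove (B.3) in this model. Condition on the draws of Section B.3 and on the answers $Y_j$ with $j>k$. The $L$ groups are then independent. Put

$$s=\lambda r^{k-1}.$$

Let $\Lambda\sqrt n$ be the largest supremum or Lipschitz constant among the fields used by the groups, over all trees. Lemma A.1 gives $\langle\Lambda^m\rangle=O(\log^mn)$ for each fixed $m$.

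**Symmetry and upper bounds.** Fix a word and a position $j\le k$. In each tree, given the answers at earlier times, the two answers $Y_j^\pm$ are jointly Gaussian with equal variances, because $K(x,x)=1$. Their difference is therefore independent of their sum. It has the form

$$Y_j^+-Y_j^-=\nu_j\zeta,\qquad \zeta\sim\mathcal N(0,I_n),$$

where $\nu_k^2=2$ and $\nu_j^2=2-2K(x_j^+,x_j^-)$ for $j<k$. Propagating the difference from position $k$ and using (4) gives $\nu_j\le2(\Lambda r)^{k-j}$.

Both runs then apply the same map to $Y_j^\pm$ to reach the final state. This map has Lipschitz constant at most $\lambda(\Lambda r)^{j-1}$. Condition on the sums $Y_j^++Y_j^-$ and on all fields other than those the word uses at position $j$. Concatenating the trees, $\xi_\omega$ is an odd function of a standard Gaussian vector in $\mathbb R^N$, with Lipschitz constant

$$\ell_\omega\le2\Lambda^{k-1}s .$$

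Its conditional mean is zero. Its conditional covariance is at most $\ell_\omega^2I$ by the Poincaré inequality. For a unit vector $v$, the conditional fourth moments of $v\cdot\xi_\omega$ and $\|\xi_\omega\|$ are $O(\ell_\omega^4)$ and $O(N^2\ell_\omega^4)$.

Two distinct words $\omega,\omega'$ of a group differ at some position $j$, and neither uses the other's fields at that position. Condition on both sums at position $j$ and on all remaining fields. Then $\xi_\omega$ and $\xi_{\omega'}$ are independent, with the conditional laws just described. It follows that, in operator norm,

$$\langle\xi_\omega\cdot\xi_{\omega'}\rangle=0,\qquad\big\|\langle\xi_\omega\xi_\omega^\top\xi_{\omega'}\xi_{\omega'}^\top\rangle\big\|=\tilde O(s^4)\qquad(\omega\ne\omega').\tag{B.4}$$

For a single word, the moment bounds and Cauchy–Schwarz give

$$\langle\|\xi_\omega\|^2\rangle=\tilde O(Ns^2),\qquad\big\|\langle(\xi_\omega\xi_\omega^\top)^2\rangle\big\|=\tilde O(Ns^4).\tag{B.5}$$

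**Lower bound on the covariance.** Fix a tree and a position $j$. Independently in each coordinate $i$, with conditional probability at least $c$, we have $|Y_{j,i}^++Y_{j,i}^-|\le1$ and $1\le|\zeta_i|\le2$. Both arguments of $f$ then lie in $[-3,3]$, so

$$|x^+_{j-1,i}-x^-_{j-1,i}|\ge c\lambda\nu_j .$$

For $j\ge2$, (4) now shows that with conditional probability at least $1/2$,

$$\nu_{j-1}\ge\min(1,cr\nu_j)\ge cr\nu_j/\log^2n .$$

Given the answers before $Y_1^\pm$, the coordinates of $\xi_\omega$ are independent and centered. Hence $\langle\xi_\omega\xi_\omega^\top\rangle$ is diagonal, and

$$\langle\xi_\omega\xi_\omega^\top\rangle\succeq\mu I,\qquad\mu=cs^2/\log^{4k}n.\tag{B.6}$$

**Conclusion in the independent model.** Let $\Gamma_l$ be the average of $\xi_\omega\xi_\omega^\top$ over group $l$. Since $N\le q^k$, (B.4)–(B.6) give $\langle\Gamma_l\rangle\succeq\mu I$ and $\langle\Gamma_l^2\rangle\preceq\mu_2I$, where $\mu_2=\tilde O(s^4)$.

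The Ahlswede–Winter inequality [15] states that independent random symmetric $N\times N$ matrices satisfy

$$\big\langle\operatorname{tr}e^{\sum_lX_l}\big\rangle\le N\prod_l\|\langle e^{X_l}\rangle\|.$$

Take $X_l=-\mu\Gamma_l/\mu_2$, and use $e^{-h}\le1-h+h^2/2$ for $h\ge0$. Markov's inequality shows that

$$\hat V(v)\ge\tfrac12\mu\|v\|^2\quad\text{for all }v,$$

except with probability $N\exp(-L\mu^2/(8\mu_2))$. Also, by (B.4), (B.5) and independence of the groups,

$$\Big\langle\big\|\operatorname*{avg}_\omega d_\omega\xi_\omega\big\|^2\Big\rangle=\tilde O(s^2)\,N/q^k\le\tilde O(s^2)/L .$$

The hidden logarithmic exponents do not depend on $\kappa_1$. For $\kappa_1$ large, we conclude that with probability $1-o(1)$, $\hat S(v)\le\hat V(v)^{1/2}/\log n$ for all $v$.

### B.5. Return to the reservoir

In both the reservoir and the independent model, add independent $\mathcal N(0,\eta^2I_n)$ noise to every answer $Y_j$ with $j\le k$, where $\eta=N^{-a-3}$. With probability $1-o(1)$, this changes every $\xi_\omega$ by at most $n^{-a-1}$, since at most $k$ steps follow and each has Lipschitz constant at most $\log^3n$. It therefore changes $\hat S$ and $\hat V^{1/2}$ by $O(1/n)$ on $\|v\|\le n^a$.

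In the noisy independent model, the kernel matrix is at least $\eta^2I$. Except with probability $e^{-cn}$, every query labeled $\alpha$ lies within $\log^3n$ of $y(\alpha)$, and $x(0)$ is at distance at least $c\sqrt n$ from each of these points. By (A.1) and the spacing $\Delta$, queries with different labels are at distance at least $c\log^4n$.

By (4) and Lemma A.1, the two kernel matrices then differ entrywise by at most $e^{-c\log^8n}+n^2/\sqrt\chi$. Each tree makes $\tilde O(N)$ queries. For $B=B(a)$ large, Lemma A.2, summed over the trees, shows that the two noisy models are within total variation distance $o(1)$. This proves (B.3), and with it Proposition B.1 and Theorem 1. ∎

## Appendix C. Proof of Theorem 2

We isolate, within each random tree, independent Gaussian components that together act as a delay line. A finite difference in these components gives a small-ball estimate strong enough for a union bound over all test functions.

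Here $r=O(N^{-1/2})$. Put

$$p=\lfloor n/\log n\rfloor,\qquad\beta=(\log n)^{-1/4}.$$

We first treat targets of the form

$$d=f'(w_*u_0)\prod_{j=1}^ke_j(u_j),\tag{C.1}$$

where the $e_j$ are fixed polynomials. The constant $w_*$ is any fixed number in $[0,1]$ if $\gamma=1/2$, and is $0$ otherwise.

With probability $1-o(1)$, each tree contains disjoint sets $J_1,\dots,J_k$ of $p$ neurons such that $|w_i-w_*|\le\beta$ on $J_1$ and $|w_i|\le\beta$ on the other sets. We condition on this property of the weights.

Let $\tilde x(u_0,\dots,u_k)$ be the state $x_0$ obtained from

$$x_k=y(u_k),\qquad x_{j-1}=f(wu_{j-1}+g(x_j)).\tag{C.2}$$

Until Section C.4 we take $\chi=\infty$.

### C.1. Functions localized near the input curve

**Lemma C.1.** *For a fixed polynomial $e$, define*

$$\psi(z)=\sqrt{\pi/8}\int_{-2}^2K(z,y(\alpha))\,e(\alpha)\,\|y'(\alpha)\|\,d\alpha .$$

*Then $\psi=P_0\Phi$ and $\nabla\psi=P_1\Phi$ for real matrices $P_0,P_1$ of operator norm $O(\sqrt Q)$. Moreover, uniformly over $u\in U$, sets $J$ of $p$ neurons, and complex $\zeta$ with $\|\zeta\|=O(\beta)$,*

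$$\psi(y(u)+\zeta)=e(u)+o(1),\qquad-\frac4{\pi^2}\nabla_J\psi(y(u)+\zeta)=e(u)\,\zeta_J+o(\beta).\tag{C.3}$$

*Proof.* For $u,\alpha\in[-2,2]$, put $\theta=\frac\pi2(y(u)-y(\alpha))$ and $\tau_i=\tan\theta_i$. The $|\theta_i|$ are bounded away from $\pi/2$, so $|\tau_i|=O(|w_i||u-\alpha|)$. With $h=Q|u-\alpha|$, we have

$$K(y(u),y(\alpha))\le e^{-ch^2},\qquad\|\tau\|=O(h),\qquad\|\tau_J\|=O(\beta^2h).$$

The derivatives in the first argument are

$$\nabla K=-\tfrac\pi2K\tau,\qquad\nabla^2K=\tfrac{\pi^2}4K\big(-I+\tau\tau^\top-\operatorname{diag}(\tau_i^2)\big).\tag{C.4}$$

Since $K(z,y)=\Phi(z)\cdot\Phi(y)$ depends only on $z-y$, the rows of $P_0$ and $P_1$ are the integrals of $\Phi(y(\alpha))$ and $-\partial_i\Phi(y(\alpha))$ against the weight in the definition of $\psi$. That weight is $O(Q)$. Thus $P_0P_0^\top$ and $P_1P_1^\top$ are weighted double integrals of $K$ and $-\nabla^2K$, and their norms are

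$$O\Big(Q^2\iint(1+h^2)e^{-ch^2}\,du\,d\alpha\Big)=O(Q).$$

For bounded $h$, we have $K=\exp(-\frac{\pi^2}8\|y'(u)\|^2(u-\alpha)^2)+o(1)$ and $\|y'(\alpha)\|=(1+o(1))\|y'(u)\|$. Together with the Gaussian tail in $h$, this gives $\psi(y(u))=e(u)+o(1)$, uniformly on $U$.

Integrating (C.4) gives $\nabla_J\psi(y(u))=O(\beta^2)$. It also shows that the rows in $J$ of $\nabla^2\psi+\frac{\pi^2}4\psi I$, evaluated at $y(u)$, form a matrix of norm $O(\beta^2)$.

To control the Taylor remainders, note that for real $\theta',\theta''$,

$$|\cos(\theta'+i\theta'')|^2\le\exp(-\sin^2\theta'+\sinh^2\theta'').$$

The vector $(\sin\theta_i)$ has norm at least $ch$, and a shift of $\theta$ of bounded norm changes this norm by $O(1)$. Hence $|K(y(u)+\zeta,y(\alpha))|=O(e^{-ch^2})$ for complex $\|\zeta\|\le1$. So $\psi$ is bounded by a constant on this ball. Cauchy's estimates and Taylor expansion now give (C.3). ∎

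### C.2. A small-ball estimate for one tree

Let $\psi_j$ be the function of Lemma C.1 for $e=e_j$. Define vector fields $F_j[T]$, supported on the coordinates $J_j$, by

$$F_j[T](x)=-\frac4{\pi^2}\,T\,\nabla_{J_{j+1}}\psi_j(x)\quad(j<k),\qquad F_k[T](x)=T\,\psi_k(x).$$

Here $T$ is a $p\times p$ matrix for $j<k$ and a vector in $\mathbb R^p$ for $j=k$.

If $\|P\|\le1$, a standard Gaussian vector can be written as $P^\top\zeta$, with $\zeta$ standard Gaussian, plus an independent Gaussian vector of covariance $I-P^\top P$. Apply this to each row of $A$ in $J_1\cup\dots\cup J_k$, using the norm bounds of Lemma C.1. We obtain the representation

$$g=g^\circ+\epsilon\sum_{j=1}^kF_j[T_j],\qquad\epsilon=c\lambda\sqrt{p/Q}\asymp\frac r{\sqrt{Q\log n}},\tag{C.5}$$

where $g^\circ,T_1,\dots,T_k$ are independent and the $T_j$ have independent $\mathcal N(0,1/p)$ entries.

**Lemma C.2.** *Fix $\eta>0$. For every function $h(u_0,\dots,u_k)$ that does not depend on the tensors and satisfies $\mathbb Eh^2\le1$ and $\mathbb E[hd]\ge\eta$, the state of one tree satisfies*

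$$\Pr\big(\|\mathbb E[h\tilde x]\|\le c\,\epsilon^k\big)\le e^{-cp}.$$

*The constant $c$ does not depend on $h$.*

*Proof.* Let $T_j'$ be independent copies of $T_j$, and put $S_j=T_j'-T_j$. Except with probability $e^{-cp}$, Lemma A.1(ii) holds and

$$\|S_j\|\le5\quad\text{for all }j,\qquad\|S_1\cdots S_k\|\ge1 .$$

The last bound follows by applying the Gaussian matrices to the vector $S_k$ one at a time. We work on this event.

Run (C.2) with $g$ replaced by

$$g_s=g+\sum_js_jF_j[S_j],$$

where the $s_j$ are complex, $|s_j|\le1$ for $j<k$, and $|s_k|\le\beta$. Write $\zeta_j=x_j-y(u_j)$, so that $\zeta_k=0$.

Suppose $\|\zeta_j\|=O(\beta)$. Since $\|g(x_j)\|\le\bar r=o(\beta)$, (C.3) gives $\|g_s(x_j)\|=O(\beta)$. Therefore

$$\zeta_{j-1}=\operatorname{diag}\big(f'(w_iu_{j-1})\big)\,g_s(x_j)+O(\beta^2).$$

By induction, every $\zeta_j$ is holomorphic in $s$ and has norm $O(\beta)$. Again by (C.3), the $J_j$ block of $g_s(x_j)$ equals

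$$s_je_j(u_j)S_j(\zeta_j)_{J_{j+1}}+o(\beta)\quad(j<k),\qquad s_ke_k(u_k)S_k+o(\beta)\quad(j=k).$$

The diagonal factors are $1/4+o(1)$ on $J_2,\dots,J_k$. In the last step they are $f'(w_*u_0)+o(1)$ on $J_1$. Consequently, uniformly in $s$ and the inputs,

$$(\zeta_0)_{J_1}=4^{1-k}s_1\cdots s_k\;d\;S_1\cdots S_k+o(\beta).$$

Since $\epsilon\le\beta/2$, Cauchy's estimate shows that the derivative $\partial_{s_1}\cdots\partial_{s_k}$ of the remainder is $o(1)$ on $[0,\epsilon]^k$. The alternating sum of $\tilde x_{J_1}$ over the $2^k$ points $s\in\{0,\epsilon\}^k$ is thus

$$\epsilon^k\big(4^{1-k}\,d\;S_1\cdots S_k+o(1)\big).$$

Multiply by $h$ and average over the inputs. At one of the $2^k$ points we must have $\|\mathbb E[h\tilde x]\|>c\epsilon^k$.

These points correspond exactly to the $2^k$ ways of choosing $T_j$ or $T_j'$ in (C.5). We now use the decoupling argument of Costello, Tao and Vu [16]. For any event $\mathcal A$ determined by $g^\circ,T_1,\dots,T_k$, applying Cauchy–Schwarz once for each $j$ gives

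$$\Pr(\mathcal A)^{2^k}\le\Pr(\mathcal A\text{ holds for all }2^k\text{ choices}).$$

For the event in the lemma, we have shown that the right side is at most $e^{-cp}$. Taking the $2^k$-th root finishes the proof. ∎

### C.3. Existence of the readout

From now on, $\tilde x\in\mathbb R^N$ is the state of the whole ensemble. For a fixed $h$ as in Lemma C.2, the probability that at least half of the independent trees have $\|\mathbb E[h\tilde x]\|\le c\epsilon^k$ is at most $2^Me^{-cpM/2}$. Hence

$$\|\mathbb E[h\tilde x]\|\ge c\sqrt M\,\epsilon^k\tag{C.6}$$

except with probability $e^{-cN/\log n}$.

To make this uniform in $h$, we approximate the states by polynomials. On the strip $|\operatorname{Im}z|\le2$, the sigmoid is bounded and $|f'|\le1$. Suppose Lemma A.1(ii) holds in every tree. If $|\operatorname{Im}u_j|\le1/Q$ for $1\le j\le k$, induction in (C.2) gives $\|\operatorname{Im}x_j\|\le1+\bar r\le2$ in each tree for these $j$. So every coordinate of $\tilde x$ is holomorphic and bounded by a constant on

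$$|\operatorname{Im}u_0|\le1,\qquad|\operatorname{Im}u_j|\le1/Q\quad(1\le j\le k).$$

By the classical estimate on Bernstein ellipses, its Chebyshev coefficient of multi-degree $(m_0,\dots,m_k)$ is $O(e^{-cm_0-c(m_1+\dots+m_k)/Q})$.

Let $\mathcal P$ be the space of polynomials of degree at most $\log^2n$ in $u_0$ and at most $Q\log^2n$ in each other variable. Every coordinate of $\tilde x$, and also $d$, is within $e^{-c\log^2n}$ of $\mathcal P$. The $L^2$ unit ball of $\mathcal P$ has an $e^{-\log^2n}$-net of size

$$\exp\big(O(Q^k\log^{2k+4}n)\big).$$

Since $N\ge Q^k\log^\kappa n$, with probability $1-o(1)$ the bound (C.6) holds at every net point with $\mathbb E[hd]\ge\eta$.

Now let $h$ be any function with $\mathbb Eh^2\le1$ and $\mathbb E[hd]\ge2\eta$. Project it onto $\mathcal P$ and move to the nearest net point. This changes $\mathbb E[hd]$ and $\mathbb E[h\tilde x]$ by at most $e^{-c\log^2n}$. The change is negligible, because $C\ge n^{-b}$ implies $\epsilon\ge n^{-b-1}$. So (C.6) holds for all such $h$ simultaneously.

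Take $D$ to be a sufficiently large constant multiple of $M^{-1/2}\epsilon^{-k}$. Then $D=o(n^a)$, and the minimax theorem gives

$$\min_{\|v\|\le D}\|d-v\cdot\tilde x\|_{L^2}=\max_{\mathbb Eh^2\le1}\big(\mathbb E[hd]-D\,\|\mathbb E[h\tilde x]\|\big)\le2\eta.\tag{C.7}$$

### C.4. Completion of the proof

**Finite bond dimension.** Estimate the left side of (C.7) by its empirical version on $\lceil N^{B_1}\rceil$ independent input strings. States and target are bounded. For large $B_1=B_1(a)$, Hoeffding's inequality applied to their second moments shows that the estimate is accurate to $o(1)$ with probability $1-o(1)$.

Add independent Gaussian noise of standard deviation $N^{-B_1}$ to each evaluation of $G$. By Lemma A.1(ii), this changes the estimate by $o(1)$. Both statements hold for every $\chi$ in (3). For large $B=B(a)$, Lemmas A.1(i) and A.2 show that the noisy estimates for finite and infinite $\chi$ have laws within total variation distance $o(1)$. Thus (C.7) holds, with $3\eta$ in place of $2\eta$, with probability $1-o(1)$ under (3).

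**The true state.** For $t>k$, the state $x(t-k)$ of each tree is within $\bar r$ of $y(u_k)$. Hence $\|x(t)-\tilde x\|\le\sqrt M\,\bar r^{k+1}$, whatever the older inputs and the initial state. Replacing $\tilde x$ by $x(t)$ changes the readout by at most

$$D\sqrt M\,\bar r^{k+1}=O\big(\bar r(\bar r/\epsilon)^k\big)=\tilde O\big(\sqrt{Q^k/N}\big)=o(1).$$

Since $\eta$ was arbitrary, every target (C.1) is approximated to any fixed accuracy by a readout of norm $o(n^a)$.

**General targets.** The same is then true of finite linear combinations. With $w_*=0$, these are dense among square-integrable functions of $u_1,\dots,u_k$.

For $\gamma=1/2$, we may also vary $w_*\in[0,1]$. All even Taylor coefficients of $f'$ at zero are nonzero. Differentiating in $w_*$ at zero therefore shows that the closed span of the functions $f'(w_*u_0)$ contains every even power of $u_0$. This gives all targets depending on $|u_0|,u_1,\dots,u_k$.

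**The latest input.** In one tree, let $J=\{i:|w_i|\le\beta\sigma_{\rm in}\}$. Then $\|w_J\|\to\infty$ in probability, and

$$\frac4{\|w_J\|^2}\sum_{i\in J}w_i\big(x_i(t)-\tfrac12\big)=u_0+O(\beta^2)+O(\bar r/\|w_J\|).$$

Hence $R^2(u_0)\to1$. ∎
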